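# How Much a Sparse Solution Can Speed Up $\ell_1$-Regularized Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated stochastic greedy coordinate descent (ASGCD) was designed for $\ell_1$-regularized finite sums with a sparse solution, but its $O(1/S^2)$ error bound after $S$ passes does not involve the number of nonzero entries. We study how far this bound can be improved. Suppose that the $n\ge2$ convex components are $L$-smooth in the $\ell_1$-norm, and that some minimizer has at most $s\le n$ nonzero entries and $\ell_1$-norm at most $R$. When the dimension is at least a fixed polynomial in $nS$, we show that the optimal error after $S$ passes of oracle queries is
$$\frac{LR^2}{nS^2}\min\Big\{1,\frac sS\Big\},$$
up to logarithmic factors in the error and in the number of passes. Thus sparsity gives no polynomial gain during the first $s$ passes, and afterwards it improves the exponent from 2 to 3. The main result is the lower bound. It holds for all randomized algorithms, for proximal as well as gradient queries, for every regularization parameter, and with a unique minimizer. The matching algorithm is efficient in queries but not in arithmetic.

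## I. INTRODUCTION

Variance reduction and Nesterov's acceleration together give the standard fast methods for finite sums [2]. Song, Cui, Xia and Jiang [1] combined them with greedy coordinate selection to solve
$$\min_{x\in\mathbb R^d}\Big\{F(x)\overset{\rm def}=f(x)+\lambda\|x\|_1\overset{\rm def}=\frac1n\sum_{j=1}^nf_j(x)+\lambda\|x\|_1\Big\},\tag{1}$$
where $\lambda\ge0$ and each $f_j$ is convex and satisfies
$$\|\nabla f_j(x)-\nabla f_j(y)\|_\infty\le L\|x-y\|_1 .\tag{2}$$
For $S$ epochs with batch size one, the error bound stated for their ASGCD algorithm is of order $(1+C/n)L\|x^*\|_1^2/S^2$, with $C$ polylogarithmic in $d$. They describe this rate as optimal and recommend the method for problems whose solution $x^*$ is sparse. This raises the question of what the optimal rate is on such problems.

Existing lower bounds do not answer it. Woodworth and Srebro [3] treat finite sums in the Euclidean norm. Their instances are randomly rotated, so the minimizer is dense and has a large $\ell_1$-norm. For a single function on the $\ell_1$-ball of radius $R$ and $N$ queries, Guzmán and Nemirovski [4] prove the deterministic bound $\Omega(LR^2/(N^2\log N))$. For randomized algorithms, Diakonikolas and Guzmán [5] state a bound of about $\epsilon^{-2/5}$ rounds for accuracy $\epsilon$, and Loginov et al. [6] prove the error bound $\Omega(LR^2/N^3)$. With $N=nS$, all three errors decay at least as fast as $1/n^2$. Agarwal et al. [7] do consider sparse minimizers, but their oracle adds fresh noise to every answer, which rules out variance reduction.

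We call (1) *$(s,R)$-sparse* if it has a minimizer $x^*$ with at most $s$ nonzero entries and $\|x^*\|_1\le R$. A *gradient query* $(j,x)$ returns $f_j(x)$ and $\nabla f_j(x)$. A *proximal query* names an index $j$ and a proper, closed, strongly convex function $\psi$. It returns $x=\arg\min(f_j+\psi)$ together with $f_j(x)$ and $\nabla f_j(x)$. Taking $\psi$ to be the indicator of a point gives a gradient query. A *pass* means $n$ queries, chosen in any adaptive way. All other computation is free.

For $n\ge2$ and $d\gtrsim(nS)^6$, we prove that the worst-case error after $S$ passes on $(s,R)$-sparse problems is
$$\Omega\Big(\frac{LR^2\min\{s,n,S\}}{nS^3\log^3(2nS)}\Big)$$
(Theorem 1). We also give an algorithm that matches this bound up to logarithms whenever $\min\{s,S\}\le n$ (Theorem 2). So the term $C/(nS^2)$ in the ASGCD bound cannot be improved polynomially during the first $\min\{s,n\}$ passes, while for a fixed sparsity the right dependence on the accuracy is $\epsilon^{-1/3}$. The factor $1/n$ requires randomization, even when $s=1$ (Proposition 1).

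The lower bound faces two difficulties. First, giving each component its own coordinates divides the radius by $n$ and uses $n$ nonzero entries. We instead spread one chain of linear forms over all components, so that each new form costs about $n$ queries. Second, random forms do not concentrate on the $\ell_1$-ball [5], so a spiky query could expose many of them at once. We subtract from each form a random convex penalty that dominates its fluctuation at any fixed point. When $s\le n$, convexity can be restored at a logarithmic cost in smoothness.

Notations: We write $[d]=\{1,\dots,d\}$. "$L$-smooth" refers to (2) unless another norm is named. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of logarithms of the parameters. We use two standard facts (see [14]).

- A closed convex function is $L$-smooth for a norm if and only if its conjugate is $1/L$-strongly convex for the dual norm.
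- For $1<p\le2\le q$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for $\|\cdot\|_q$.

All proofs are in the Appendix.

## II. THE LOWER BOUND

During the construction, $n\ge2$ and $s$ is a power of two with $s\le\min\{n,S\}$. Set
$$T=64S,\qquad M=8T,\qquad \rho=\frac sM,\qquad \gamma=\frac{\sqrt s}{2M},\qquad \delta=\frac\gamma{8T},\qquad \eta=\frac\delta{2n},$$
$$G=\lceil C_0(nS)^6/s\rceil,\qquad \Lambda=\log(10^3nT^2G),\qquad \theta=\frac\delta\Lambda,\qquad \kappa=\frac{20\Lambda}\theta+2 .$$
Since $nS\kappa/\eta=O(n^2S^5\Lambda^2/s)$, we can fix the absolute constant $C_0\ge100$ so that
$$\frac{16nS\kappa}{\eta G}\le0.01.\tag{3}$$
Then $\Lambda=O(\log(2nS))$.

### A. Random forms with many sparse solutions

Let $d\ge2sG$. Split the first $2sG$ coordinates of $x$ into groups $x_1,\dots,x_G\in\mathbb R^{2s}$. With an $s\times s$ Hadamard matrix $H$, put
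$$v_g=v_g(x)\overset{\rm def}=[H,-H]\,x_g\in\mathbb R^s,$$
so that $\|v_g\|_\infty\le\|x_g\|_1$. By convention $v_{g,k}=0$ for $s<k\le M$.

For $t\in[T-1]$, *row* $t$ consists of indices $k_{t,1},\dots,k_{t,G}$. All these indices are independent and uniform on $[M]$. Define
$$y_t(x)\overset{\rm def}=\sum_{g=1}^G\Big(\frac1M\sum_{k=1}^sv_{g,k}-v_{g,k_{t,g}}\Big).$$
Call group $g$ *good* if $U_g\overset{\rm def}=[s]\setminus\{k_{t,g}:t<T\}$ has at least $s/2$ elements.

**Lemma 1.** *The groups are good independently, each with probability at least $3/4$. Every good group $g$ supports a nonnegative vector $u^g$ with at most $s$ nonzero entries such that $\|u^g\|_1\le1$, $\|v_g(u^g)\|_2\le1$, and $y_t(u^g)=\gamma$ for all $t\in[T-1]$.*

To control $y_t$ at arbitrary points, define
$$P(v)\overset{\rm def}=\theta\log\Big(\frac1s\sum_{k=1}^s\cosh\frac{2v_k}\theta\Big),\qquad b_{t,g}\overset{\rm def}=\mathbf 1[k_{t,g}\le s]+\rho,\qquad r_t(x)\overset{\rm def}=\sum_gb_{t,g}P(v_g).$$
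The function $P$ is a log-sum-exp. It is even and convex, and it is $2$-Lipschitz and $4/\theta$-smooth for $\|\cdot\|_\infty$. Hence $0\le P(v)\le2\|v\|_\infty^2/\theta$.

**Lemma 2** (Hiding). *For every fixed $x\in\mathbb R^d$ and $t\in[T-1]$,*
$$\Pr\big(|y_t(x)|>r_t(x)+\delta\big)\le2e^{-\Lambda}.$$

Lemma 2 needs no bound on $x$. Moreover, the coefficients $b_{t,g}$ have mean only $2\rho$, which will keep the penalty cheap.

### B. A chain spread over the components

Put $y_0\equiv\gamma$, $y_T\equiv0$ and $b_{0,g}=b_{T,g}=0$, so that $r_0=r_T=0$. With $c_t=1-t/T$, define *link* $t\in[T]$ by
$$w_t\overset{\rm def}=c_{t-1}y_{t-1}-c_ty_t,\qquad W_t\overset{\rm def}=w_t-r_{t-1}-r_t=w_t-\sum_g\beta_{t,g}P(v_g),$$
where $\beta_{t,g}=b_{t-1,g}+b_{t,g}\le3$. Then $\sum_tw_t\equiv\gamma$, and $w_t(u^g)=8\delta$ for every good $g$.

Draw *owners* $j_1,\dots,j_{T-1}$ independently and uniformly from $[n]$. Let $a_{jt}=\mathbf 1[j_t=j]$ for $t<T$, and let $a_{jT}=1/n$. Thus the last link is shared by all components. Define
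$$\phi(z)\overset{\rm def}=\max_{0\le\nu\le1}\{\nu(z-3\delta)-\delta\nu^2\},\qquad\tilde\phi(z)\overset{\rm def}=\phi(z)-z+4\delta\ge0.$$
The function $\phi$ is nondecreasing and $1/(2\delta)$-smooth. It vanishes for $z\le3\delta$ and equals $z-4\delta$ for $z\ge5\delta$. Finally, set
$$\Phi_j\overset{\rm def}=\sum_{t=1}^Ta_{jt}\phi(W_t)+5\Lambda\sum_gP(v_g)+\|x\|_2^2,\qquad m_j\overset{\rm def}=\sum_{t=1}^Ta_{jt}(w_t-4\delta),\qquad h_j\overset{\rm def}=\Phi_j-m_j .\tag{4}$$
Each $m_j$ is affine, and $\sum_jm_j$ is constant.

Call the rows and owners *regular* if at least $G/2$ groups are good and
$$B_{jg}\overset{\rm def}=\sum_ta_{jt}\beta_{t,g}\le5\Lambda\qquad\text{for all }j,g.$$
In that case let $x^0$ be the average of $u^g$ over the good groups.

**Lemma 3.** *The rows and owners are regular with probability at least $0.99$. There is a number $L_0=O(\Lambda^3/\delta)$ such that, whenever they are regular, each $j$ has a norm $|\cdot|_j$ with the following properties.*

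(a) *$h_j$ is convex, and both $h_j$ and $4|\cdot|_j^2$ are $L_0$-smooth.*

(b) *$\|x\|_2^2+\sum_ta_{jt}\tilde\phi(W_t(x))\le h_j(x)\le\eta+|x-x^0|_j^2$ for all $x$.*

(c) *If $W_T(x)\le3\delta$, then $h_j(x)+\langle\nabla h_j(x),x^0-x\rangle\le-5\eta$.*

(d) *$\sum_{g\ \rm good}\langle p,u^g-x^0\rangle^2\le\kappa|p|_{j,*}^2$ for all $p\in\mathbb R^d$, where $|\cdot|_{j,*}$ is the dual norm.*

### C. Planting a unique sparse minimizer

The dense point $x^0$ nearly minimizes every $h_j$, whereas the sparse points $u^g$ pay a large penalty. The next lemma moves the minimizer to a chosen point while preserving the oracle's answers elsewhere.

**Lemma 4** (Planting). *Let $h$ be convex and let $|\cdot|$ be a norm. Suppose that $h$ and $4|\cdot|^2$ are $L_0$-smooth and that $\|x\|_2^2\le h(x)\le\eta+|x-x^0|^2$ for all $x$. For every $u\in\mathbb R^d$ there is a convex $L_0$-smooth function $h^u$ with two properties.*

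(a) *Its unique minimizer is $u$, and $h^u(u)=-\eta$.*

(b) *It has the same value and gradient as $h$ at every $x$ for which $p=\nabla h(x)$ satisfies*
$$h(x)+\langle p,x^0-x\rangle\le-5\eta\qquad\text{and}\qquad\langle p,u-x^0\rangle\le\tfrac12\sqrt\eta\,|p|_* .\tag{5}$$

Up to scaling and a known linear term, the hard instance is
$$f_j=h_j^u+m_j,\qquad u=u^g\text{ for a uniformly random good group }g.\tag{6}$$

**Theorem 1.** *There are absolute constants $c,C_1>0$ with the following property. Let $n\ge2$, $s\ge1$, $S\ge1$ and $d\ge C_1(nS)^6$ be integers, and let $L,R>0$ and $\lambda\ge0$. For every randomized algorithm that makes at most $nS$ proximal queries, there is an $(s,R)$-sparse problem (1)–(2) with a unique minimizer $x^*$ on which, with probability at least $0.9$, the output $\hat x$ satisfies*
$$F(\hat x)-F(x^*)\ge\frac c{\log^3(2nS)}\cdot\frac{LR^2\min\{s,n,S\}}{nS^3}.$$

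Against a deterministic algorithm, each link can be given to half of the components. This removes the factor $1/n$.

**Proposition 1.** *Under the assumptions of Theorem 1, every deterministic algorithm has error at least $cLR^2/(S^3\log^3(2nS))$ on some $(1,R)$-sparse problem with a unique minimizer.*

**Remark 1.** Chains of differences go back to Nesterov's worst-case function [8]. Links with a flat region, divided among components so that proximal queries are also defeated, are used in [3]. Lemma 2 is a self-normalized inequality in the spirit of de la Peña [9]. The new ingredients are the skewed forms with many sparse solutions, the use of the normalizer inside a convex chain, and the planting step.

**Remark 2.** The components (6) are general smooth convex functions, as (1)–(2) allow. Theorem 1 makes no claim about the narrower class of linear models such as the Lasso.

## III. THE MATCHING ALGORITHM

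We now show that Theorem 1 is tight. The symbols of Section II are not used here. By scaling we take $L=R=1$, and we assume $s\le d$. Let $\mathbb B$ be the unit $\ell_1$-ball and let $C_d=4\log(3d)$.

For $\epsilon\le1/2$, let $X$ be the set of vectors in $\mathbb B$ that have at most $s$ nonzero entries, all in $(\epsilon/s)\mathbb Z$. Then $\log|X|\le s\log(3sd/\epsilon)$. The algorithm keeps a set of candidates $V\subseteq X$ and takes momentum steps towards a center of $V$.

**Lemma 5.** *For every $\sigma\in(0,1]$ there are centers $z(V)\in\operatorname{conv}V$, for nonempty $V\subseteq X$, and an integer $J=\tilde O(\min\{\sqrt s/\sigma,1/\sigma^2\})$ with the following property. If $V_0\supseteq\dots\supseteq V_l\ne\emptyset$, and each $z(V_{i-1})$ has $\ell_1$-distance at least $\sigma$ from $\operatorname{conv}V_i$, then $l\le J$.*

For a point $w$, define the convex lower model
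$$\hat F_w(x)\overset{\rm def}=f(w)+\langle\nabla f(w),x-w\rangle+\lambda\|x\|_1\le F(x).$$

**Lemma 6.** *Let (1) be $(s,1)$-sparse, let $\bar x\in\mathbb B$, and let $\xi,\zeta\in(0,1)$. With $O(nC_d\log(C_d/(\xi\zeta)))$ gradient queries one can compute $w\in\mathbb B$, $f(w)$ and $\nabla f(w)$ such that, with probability at least $1-\zeta$,*
$$F(w)\le\hat F_w(x)+\frac{C_d}n\|x-\bar x\|_1^2+\xi\qquad\text{for all }x\in\mathbb B.\tag{7}$$

---

**Algorithm 1** (parameters $\epsilon,\sigma,\zeta$)

$\alpha=\min\{1,n\epsilon/(8C_d\sigma^2)\}$, $\ \xi=\alpha\epsilon/8$, $\ y=0$;

**for** $\Delta=\frac12,\frac14,\dots$ as long as $\Delta\ge\epsilon$, **do**

1) $V=X$;
2) repeat the following $J+\lceil2/\alpha\rceil$ times, or until $V=\emptyset$:

   a) apply Lemma 6 at $\bar x=(1-\alpha)y+\alpha z(V)$ to get $w$;

   b) if $F(w)\le F(y)-\alpha\Delta/4$, *accept* and set $y=w$;

   c) otherwise *reject* and set $V=\{u\in V:\hat F_w(u)\le F(y)-\Delta/2\}$;

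**Output:** $y$

---

**Theorem 2.** *Let (1)–(2) be $(s,R)$-sparse with $s,R,L$ known, and let $K=LR^2/\epsilon$. With suitable parameters, Algorithm 1 returns $y$ with $F(y)-F(x^*)\le\epsilon$ with probability at least $0.9$, using*
$$\tilde O\Big(n+\min\big\{\sqrt{nK},\ (n^2sK)^{1/3}\big\}\Big)$$
*gradient queries.*

**Corollary 1.** *Let $n\ge2$, $\min\{s,S\}\le n$ and $d\ge C_1(nS)^6$. On $(s,R)$-sparse problems, the error $\frac{LR^2}{nS^2}\min\{1,\frac sS\}$ is attainable in $\tilde O(S)$ passes. No algorithm improves on it by more than a factor $O(\log^3(2nS))$ in $S$ passes.*

**Remark 3.** The upper bound combines known ideas, and we claim no novelty for its single-function case. Lemma 5 is a concrete version of the scale-sensitive bounds of Daskalakis and Golowich [10] and Bullins et al. [11]; we prove it directly by Maurey's sampling argument [15]. Accepting or rejecting an accelerated step according to the movement of a center follows Loginov et al. [6]. Lemma 6 is proximal SVRG [12], used as an inner solver as in Catalyst [13].

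**Remark 4.** We know no efficient way to compute $z(V)$, so Theorem 2 concerns queries only. When $\min\{s,S\}>n$, Theorems 1 and 2 leave a gap of $\min\{s,S\}/n$ in the error, which we do not close.

## APPENDIX

### A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* We have $\mathbb E[s-|U_g|]\le sT/M=s/8$. By Markov's inequality, $g$ is good with probability at least $3/4$. Different groups use independent indices.

For a good $g$, let $v=(M\gamma/|U_g|)\mathbf 1_{U_g}$ and $z=H^{-1}v$. Then
$$\|z\|_1\le\sqrt s\,\|z\|_2=\|v\|_2=M\gamma/\sqrt{|U_g|}\le1 .$$
Let $u^g$ equal $(z_+,z_-)$ on group $g$ and zero elsewhere, where $z_\pm$ are the positive and negative parts of $z$. It has at most $s$ nonzero entries, and $v_g(u^g)=v$. No $k_{t,g}$ lies in $U_g$, so $y_t(u^g)=\frac1M\sum_kv_k=\gamma$. □

*Proof of Lemma 2.* By Markov's inequality it suffices to show $\mathbb E\exp((\pm y_t-r_t)/\theta)\le1$. The groups are independent and $P$ is even, so we may consider one group and the plus sign. After rescaling $v$ we may take $\theta=1$.

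Write $P=P(v)$, $\mu=\frac1s\sum_{k\le s}v_k$ and $A=\frac1s\sum_{k\le s}e^{-v_k}$. The expectation equals
$$e^{\rho(\mu-P)}\big(1-\rho+\rho e^{-P}A\big)\le\exp\big(\rho\,[\mu-P-1+e^{-P}A]\big).$$
For real $z$ we have $e^{-z}-1+z\le2(\cosh z-1)\le\frac12(\cosh2z-1)$. Averaging over $k$ gives $A\le\frac12-\mu+\frac12e^P$. So the bracket is at most
$$(1-e^{-P})(\mu-\tfrac12)-P.$$
By Jensen's inequality, $e^P\ge\cosh2\mu\ge e^{2\mu}/2$. Hence $\mu-\frac12\le P/2$, and the bracket is nonpositive. □

*Proof of Lemma 3.* By Lemma 1 and Hoeffding's inequality, fewer than $G/2$ groups are good with probability at most $e^{-G/8}$.

Fix $j$ and $g$. Let $Z$ be either $\sum_{t<T}a_{jt}b_{t,g}$ or $\sum_{t<T}a_{jt}b_{t-1,g}$. It is a sum of independent variables in $[0,2]$, and
$$\mathbb EZ\le2\rho T/n=s/(4n)\le1/4.$$
This is the only place where $s\le n$ is used. It follows that $\mathbb Ee^{Z/2}\le\exp((e-1)\mathbb EZ/2)\le2$, so $\Pr(Z>2\Lambda)\le2e^{-\Lambda}$. Except with probability $4nGe^{-\Lambda}$, we therefore have $B_{jg}\le4\Lambda+3\le5\Lambda$ for all $j,g$. The two failure probabilities sum to less than $0.01$.

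Now assume regularity. Let $q=2+\log s\le\Lambda$, so that $\|v\|_\infty\le\|v\|_q\le e\|v\|_\infty$ on $\mathbb R^s$. Let $\dot w_t$ be the linear part of $w_t$. Define
$$E(x)=\frac{10\Lambda}\theta\sum_g\|v_g(x)\|_q^2+\|x\|_2^2,\qquad|x|_j^2=\frac1{4\delta}\sum_ta_{jt}\dot w_t(x)^2+2E(x).$$
Both are squared norms, and $5\Lambda\sum_gP(v_g)+\|x\|_2^2\le E(x)$. The vectors $u^g$ lie in different groups, so Lemma 1 gives
$$2E\Big(\sum_{g\ \rm good}\xi_gu^g\Big)\le\kappa\sum_{g\ \rm good}\xi_g^2\qquad\text{for all real }\xi_g.\tag{8}$$
In particular $2E(x^0)\le2\kappa/G\le\eta$, by (3).

(a) We have $\Phi_j=\max_{\nu\in[0,1]^T}\Phi_{j,\nu}$, where
$$\Phi_{j,\nu}=\sum_ta_{jt}\big(\nu_t(w_t-3\delta)-\delta\nu_t^2\big)+\sum_g\Big(5\Lambda-\sum_ta_{jt}\nu_t\beta_{t,g}\Big)P(v_g)+\|x\|_2^2 .$$
The coefficient of each $P(v_g)$ lies in $[0,5\Lambda]$. So $\Phi_{j,\nu}$, $\Phi_j$ and $h_j$ are convex.

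For a direction $z$, put $D_t=\sum_g\beta_{t,g}\|z_g\|_1$. Then $|\dot w_t(z)|\le D_t$ and $|\langle\nabla W_t,z\rangle|\le3D_t$. Moreover,
$$\sum_ta_{jt}D_t^2\le3\|z\|_1\sum_gB_{jg}\|z_g\|_1\le15\Lambda\|z\|_1^2.\tag{9}$$
Along any line with direction $z$, the derivative of $\Phi_j$ is locally Lipschitz. Almost everywhere, the second derivative is at most
$$\frac9{2\delta}\sum_ta_{jt}D_t^2+\frac{20\Lambda}\theta\sum_g\|z_g\|_1^2+2\|z\|_2^2=O(\Lambda^2/\delta)\,\|z\|_1^2 .$$
Together with convexity, this proves that $h_j$ is $O(\Lambda^2/\delta)$-smooth. By (9) and the smoothness of $\|\cdot\|_q^2$, the function $|\cdot|_j^2$ has smoothness constant $O(\Lambda/\delta+q\Lambda/\theta)=O(\Lambda^3/\delta)$.

(b) The lower bound follows from the identity
$$h_j=\sum_ta_{jt}\tilde\phi(W_t)+\sum_g(5\Lambda-B_{jg})P(v_g)+\|x\|_2^2.$$
Since $W_t\le w_t$ and $\phi$ is nondecreasing, (4) also gives $h_j\le\sum_ta_{jt}\tilde\phi(w_t)+E$. We have $\tilde\phi(z)\le(z-8\delta)^2/(4\delta)$ and $w_t(x)-8\delta=\dot w_t(x-x^0)$. Also $E(x)\le2E(x^0)+2E(x-x^0)$. These three facts give the upper bound.

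(c) Let $\nu_t=\phi'(W_t(x))$, so that $\nu_T=0$. The convex function $\Phi_{j,\nu}-m_j$ has the same value and gradient as $h_j$ at $x$. Hence the left side of (c) is at most
$$(\Phi_{j,\nu}-m_j)(x^0)\le-\delta\sum_ta_{jt}(1-\nu_t)(4-\nu_t)+E(x^0)\le-\frac{4\delta}n+\eta\le-5\eta .$$

(d) Let $\xi_g=\langle p,u^g-x^0\rangle$ for good $g$, and let $z=\sum_g\xi_g(u^g-x^0)$. Every $\dot w_t$ vanishes at $z$. Since $\sum_g\xi_g=0$, we also have $z=\sum_g\xi_gu^g$. So (8) gives $|z|_j\le\sqrt\kappa\|\xi\|_2$. Therefore
$$\|\xi\|_2^2=\langle p,z\rangle\le\sqrt\kappa\,|p|_{j,*}\|\xi\|_2.\qquad\square$$

*Proof of Lemma 4.* Let $Q(x)=4|x-u|^2-\eta$. Its conjugate is
$$Q^*(p)=\langle p,u\rangle+|p|_*^2/16+\eta.$$
Set $\Psi=\max\{h^*,Q^*\}$ and $h^u=\Psi^*$. Since $h^*(p)\le\|p\|_2^2/4$, the function $\Psi$ is finite. Both $h^*$ and $Q^*$ are $1/L_0$-strongly convex for $\|\cdot\|_\infty$, hence so is $\Psi$. Thus $h^u$ is convex and $L_0$-smooth, and $h^u\le h$.

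(a) The bound on $h^*$ shows that $\Psi=Q^*$ near $0$. Hence $\arg\min h^u=\partial\Psi(0)=\{u\}$ and $\min h^u=-\Psi(0)=-\eta$.

(b) Put $D=h^*(p)-\langle p,x^0\rangle$. The first condition in (5) says that $D\ge5\eta$. The upper bound on $h$ gives $D\ge|p|_*^2/4-\eta$. Averaging the two and using the second condition,
$$D\ge\frac{|p|_*^2}8+2\eta\ge\frac{|p|_*^2}{16}+\eta+\frac12\sqrt\eta\,|p|_*\ge Q^*(p)-\langle p,x^0\rangle .$$
So $\Psi(p)=h^*(p)$, and $h^u\ge\langle p,\cdot\rangle-h^*(p)$. The right side is the tangent of $h$ at $x$. Since $h^u\le h$, the values and gradients at $x$ agree. □

### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Replace $s$ by the largest power of two not exceeding $\min\{s,n,S\}$. With $C_1=4C_0$ we have $d\ge2sG$. We first treat $L=L_0$, $R=1$ and $\lambda=0$. Fix the random seed of the algorithm, and assume that it makes exactly $N=nS$ queries.

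*1) An ideal run.* Let $\Phi_j^{(\tau)}$ be $\Phi_j$ with the links $t>\tau$ deleted. It is nonnegative and continuously differentiable, and it depends only on the first $\tau$ rows and owners.

The ideal oracle keeps a counter $\tau$, initially $0$. On a query $(j,\psi)$, it repeatedly increases $\tau$ by one as long as $\tau<T/2$ and $j_{\tau+1}=j$. It then returns a minimizer $x$ of $\Phi_j^{(\tau)}+\psi$, chosen by a fixed rule, with the value and gradient of $\Phi_j^{(\tau)}$ at $x$. Such a minimizer exists, and it satisfies
$$-\nabla\Phi_j^{(\tau)}(x)\in\partial\psi(x).\tag{10}$$
Let $x^{(1)},\dots,x^{(N)}$ be the returned points and $x^{(N+1)}=\hat x$ the output. Let $\tau_i$ be the value of the counter when $x^{(i)}$ is produced. The ideal run does not use $u$.

*2) Four events.* Each of the following failure probabilities is at most $0.01$.

$\mathcal E_1$: *the rows and owners are regular.* This is Lemma 3.

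$\mathcal E_2$: *$\tau_{N+1}<T/2$.* Call the comparisons with $j_t$ *stage* $t$. Call the stage *fast* if one of its first $\lfloor n/2\rfloor$ comparisons succeeds. Given the rows and $j_1,\dots,j_{t-1}$, the indices compared with $j_t$ until the first success follow a fixed sequence. So stage $t$ is fast with conditional probability at most $1/2$.

Each query causes at most one failed comparison. A completed stage that is not fast contains at least $\lfloor n/2\rfloor\ge n/3$ failed comparisons, so there are at most $3S$ such stages. Reaching $\tau=32S$ therefore requires $29S$ fast stages among the first $32S$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-2\cdot13^2S/32)<0.01$.

$\mathcal E_3$: *$|y_t(x^{(i)})|\le r_t(x^{(i)})+\delta$ whenever $i\le N+1$ and $\tau_i<t<T$.* The event $\{\tau_i<t\}$, and the point $x^{(i)}$ on that event, are determined by the owners and the rows before $t$. Lemma 2 and a union bound give failure probability at most $2(N+1)Te^{-\Lambda}\le0.01$.

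$\mathcal E_4$: *the second condition in (5) holds for $h_j$, $|\cdot|_j$ and $x$ at each relevant pair $(j,x)$.* The relevant pairs are the $N$ queried indices with their returned points, and the $n$ pairs $(j,\hat x)$. Condition on regular rows and owners. By Lemma 3(d), each pair excludes at most $4\kappa/\eta$ good groups. There are at most $2nS$ pairs and at least $G/2$ good groups, so (3) bounds the conditional failure probability.

*3) The real run equals the ideal run.* Assume all four events. By $\mathcal E_3$,
$$W_t(x^{(i)})\le2\delta\qquad\text{for }\tau_i+2\le t\le T.\tag{11}$$
These links contribute neither value nor gradient at $x^{(i)}$. By $\mathcal E_2$, the component $j$ named in query $i$ does not own link $\tau_i+1$. Hence $\Phi_j$ and $\Phi_j^{(\tau_i)}$ have the same value and gradient at $x^{(i)}$.

The range in (11) includes $t=T$. So Lemma 3(c), $\mathcal E_4$ and Lemma 4(b) show that $f_j$ and $\Phi_j$ have the same value and gradient at every relevant pair. By (10), $x^{(i)}$ is then the unique minimizer of the strongly convex function $f_j+\psi$. By induction on $i$, the run on the instance (6) coincides with the ideal run.

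*4) The error.* The sum $\sum_jm_j$ is constant, so by Lemma 4(a) the unique minimizer of $f$ is $u$. At $\hat x$, at least $T/2$ links satisfy (11), and each of them has $\tilde\phi(W_t)\ge2\delta$. By Lemma 3(b),
$$f(\hat x)-f(u)=\frac1n\sum_j\big(h_j(\hat x)+\eta\big)\ge\frac1n\sum_t\tilde\phi(W_t(\hat x))\ge\frac{T\delta}n.\tag{12}$$
For every seed, regularity and (12) hold together with probability at least $0.9$. By averaging, some fixed regular instance satisfies (12) with probability at least $0.9$ over the seed.

*5) General parameters.* Replace $f_j$ by
$$\frac{LR^2}{L_0}f_j(x/R)-\lambda\langle\mathbf 1,x\rangle.$$
These components are convex and $L$-smooth. A proximal query to one of them is simulated by one proximal query to $f_j$. The term $\lambda(\|x\|_1-\langle\mathbf 1,x\rangle)$ is nonnegative and vanishes at $Ru\ge0$. So $Ru$ is the unique minimizer of $F$, and the problem is $(s,R)$-sparse.

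Since $\delta=\sqrt s/(128T^2)$, the error in (12) becomes
$$\frac{LR^2}{L_0}\cdot\frac{T\delta}n=\Omega\Big(\frac{LR^2T\delta^2}{n\Lambda^3}\Big)=\Omega\Big(\frac{LR^2s}{nS^3\Lambda^3}\Big).\qquad\square$$

*Proof of Proposition 1.* Take $s=1$. Keep the rows and the planted group random, but choose the weights during the ideal run, as follows.

Answer each query with $\Phi_j^{(\tau)}$. Once $\lfloor n/2\rfloor$ distinct components have been answered with the current $\tau$, set $a_{j,\tau+1}=0$ for them and $a_{j,\tau+1}=1$ for the others, and increase $\tau$. The final counter is at most $3S<T/2$. At the end, give link $\tau+1$ weight one in $\lceil n/2\rceil$ components not queried in the last stage. Give each later link $t<T$ weight one in any $\lceil n/2\rceil$ components, and set $a_{jT}=\lceil n/2\rceil/n$.

Every link has total weight $\lceil n/2\rceil$, so $\sum_jm_j$ is still constant. Also $B_{jg}\le2\sum_tb_{t,g}$, and $\sum_tb_{t,g}$ is a sum of independent variables in $[0,2]$ with mean at most $2\rho T=1/4$. The probability bound in Lemma 3 therefore still holds. The proofs of (a)–(d) use only regularity, $a_{jt}\ge0$ and $a_{jT}\ge1/n$.

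With counter $\tau$, the run depends only on the first $\tau$ rows. So the bounds for $\mathcal E_3$ and $\mathcal E_4$ are unchanged. A component queried with counter $\tau$ has $a_{j,\tau+1}=0$, so step 3 is unchanged too. The right side of (12) is multiplied by $\lceil n/2\rceil$, and step 5 completes the proof. □

### C. Proofs for Section III

*Proof of Lemma 5.* A *sample* from $u\in\mathbb B$ equals the signed coordinate vector $\operatorname{sign}(u_i)e_i$ with probability $|u_i|$, and equals $0$ with the remaining probability. Its mean is $u$.

Let $h$ range over the powers of two in $(\sigma/8,1]$. Put $\varepsilon=\sigma/100$ and $k_h=\lceil8h^{-2}\log(1/\varepsilon)\rceil$. If $k_h\log(2d+1)\le\log|X|$, the *observation* of $u$ at scale $h$ is the average of $k_h$ independent samples from $u$. Otherwise it is $u$ itself.

For a distribution $\pi$ on $X$, let $\pi^h$ be the law of the observation of $u\sim\pi$. It is linear in $\pi$. With $\operatorname{Ent}$ denoting Shannon entropy, define
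$$\Gamma(\pi)=\sum_hh\operatorname{Ent}(\pi^h).$$
We have $\operatorname{Ent}(\pi^h)=\tilde O(\min\{s,h^{-2}\})$. Hence
$$0\le\Gamma\le\tilde O(\min\{\sqrt s,1/\sigma\}).\tag{13}$$
Let $\pi_V$ maximize $\Gamma$ among the distributions on $V$, and let $z(V)$ be its mean.

Consider one step $V\supseteq V'$ of the chain. Write $\pi=\pi_V$, $\pi'=\pi_{V'}$ and $\bar\pi=(\pi+\pi')/2$. Since $\Gamma(\bar\pi)\le\Gamma(\pi)$,
$$\Gamma(\pi)-\Gamma(\pi')\ge2\Gamma(\bar\pi)-\Gamma(\pi)-\Gamma(\pi')=\sum_hh\big[\mathrm{KL}(\pi^h\|\bar\pi^h)+\mathrm{KL}(\pi'^h\|\bar\pi^h)\big].$$
For any event $A$, the variational formula for relative entropy with the test function $-(\log2)\mathbf 1_A$ gives
$$\mathrm{KL}(\pi'^h\|\bar\pi^h)\ge\tfrac12\bar\pi^h(A)-\pi'^h(A)\ge\tfrac14\pi^h(A)-\pi'^h(A).$$

By separation there is a vector $a$ with $\|a\|_\infty\le1$ such that $c(u)=\langle a,u\rangle-\max_{u'\in V'}\langle a,u'\rangle$ satisfies $c(z(V))\ge\sigma$. Let $A$ be the event that $c$ exceeds $h/2$ at the observation. Hoeffding's inequality gives $\pi'^h(A)\le\varepsilon$ and $\pi^h(A)\ge\pi(c>h)-\varepsilon$.

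On $\mathbb B$ we have $c\le2$, and therefore $c\le\sigma/4+2\sum_hh\mathbf 1[c>h]$. Taking expectations under $\pi$ gives $\sum_hh\,\pi(c>h)\ge3\sigma/8$. Since $\sum_hh\le2$,
$$\Gamma(\pi)-\Gamma(\pi')\ge\frac{3\sigma}{32}-4\varepsilon\ge\frac\sigma{20}.$$
Together with (13), this bounds the length of the chain. □

The next two proofs use the following fact. Optimality gives $\nabla_if(x^*)=-\lambda\operatorname{sign}(x_i^*)$ on the support of $x^*$. So if $u$ is obtained by shrinking entries of $x^*$ towards zero, then
$$F(u)-F(x^*)\le\tfrac12\|u-x^*\|_1^2.\tag{14}$$
In particular $F(0)-F(x^*)\le1/2$.

*Proof of Lemma 6.* Let $p=1+1/\log(3d)$ and $\omega(x)=\frac{e^2}{2(p-1)}\|x\|_p^2$. This function is $1$-strongly convex for $\|\cdot\|_1$, and $\omega\le C_d\|\cdot\|_1^2$. Put
$$\psi(x)=\lambda\|x\|_1+\omega(x-\bar x)/n.$$
Let $w^*$ minimize $f+\psi$ on $\mathbb B$, and let $D(w)=(f+\psi)(w)-(f+\psi)(w^*)$. Then $\|w-w^*\|_1^2\le2nD(w)$ on $\mathbb B$, and $D(0)\le\frac12+C_d$.

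An epoch starts from some $w_0\in\mathbb B$. Let $B$ be the Bregman divergence of $\omega(\cdot-w_0)$. For $k=0,\dots,m-1$, draw $j$ uniformly and set
$$v_k=\nabla f(w_0)+\nabla f_j(w_k)-\nabla f_j(w_0),\qquad w_{k+1}=\arg\min_{w\in\mathbb B}\{\langle v_k,w\rangle+\psi(w)+65B(w,w_k)\}.$$
Write $\varepsilon_k=\nabla f(w_k)-v_k$, which has conditional mean zero. Smoothness, convexity and the three-point inequality give
$$D(w_{k+1})\le\langle\varepsilon_k,w_{k+1}-w^*\rangle-32\|w_{k+1}-w_k\|_1^2+65\big[B(w^*,w_k)-B(w^*,w_{k+1})\big].$$
The first two terms have conditional expectation at most $\mathbb E\|\varepsilon_k\|_\infty^2/128$.

For $w\in\mathbb B$, smoothness of the $f_j$ and optimality of $w^*$ give
$$\mathbb E_j\|\nabla f_j(w)-\nabla f_j(w^*)\|_\infty^2\le2\big(f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\big)\le2D(w).$$
Hence
$$\mathbb E_j\|\varepsilon_k\|_\infty^2\le4\,\mathbb E_j\|\nabla f_j(w_k)-\nabla f_j(w_0)\|_\infty^2\le16\big(D(w_k)+D(w_0)\big).$$
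Summing over $k$ and using $B(w^*,w_0)\le2nC_dD(w_0)$, we get
$$\frac78\sum_{k=1}^m\mathbb ED(w_k)\le\Big(130nC_d+\frac{m+1}8\Big)D(w_0).$$
For $m=\lceil500nC_d\rceil$, the average of $w_1,\dots,w_m$ has expected gap at most $D(w_0)/2$. Start at $0$ and restart each epoch from this average. By Markov's inequality, $O(\log(C_d/(\xi\zeta)))$ epochs give a point $w$ with $D(w)\le(\xi/3)^2$ with probability at least $1-\zeta$.

Finally, let $x\in\mathbb B$ and $t=\xi/3$. Smoothness of $f$ and convexity of $\psi$ give
$$0\le D(w+t(x-w))\le t^2+t\big[\hat F_w(x)+\omega(x-\bar x)/n-F(w)\big]+2t^2 .$$
Dividing by $t$ yields (7). □

*Proof of Theorem 2.* Scale to $L=R=1$. By (14) we may assume $\epsilon\le1/2$, since otherwise $0$ is a valid output. It suffices to reach error $2\epsilon$. Round $x^*$ towards zero to a point $u^*\in X$. By (14), $F(u^*)\le F(x^*)+\epsilon$. Let $1/\zeta$ be ten times the maximal number of rounds. Then (7) holds in every round with probability at least $0.9$, and we assume this.

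Consider a rejection, and let $u$ lie in the convex hull of the new set $V$. By convexity, $x=(1-\alpha)y+\alpha u$ satisfies $\hat F_w(x)\le F(y)-\alpha\Delta/2$. If $u$ were within distance $\sigma$ of the old center, (7) would give
$$F(w)\le F(y)-\frac{\alpha\Delta}2+\frac{C_d\alpha^2\sigma^2}n+\xi\le F(y)-\frac{\alpha\Delta}4,$$
and the round would have been accepted. By Lemma 5, each stage therefore has at most $J$ rejections that leave $V$ nonempty.

We claim that the stage with parameter $\Delta$ starts with $F(y)-F(u^*)\le\Delta$ and ends with $F(y)-F(u^*)\le\Delta/2$. The first stage starts correctly by (14). Suppose that a stage starts correctly but ends with a gap above $\Delta/2$. Since $F(y)$ never increases, the gap exceeds $\Delta/2$ throughout the stage, so $u^*$ is never removed from $V$. The stage then runs for all $J+\lceil2/\alpha\rceil$ rounds. But it has at most $J$ rejections and fewer than $2/\alpha$ acceptances, a contradiction. Hence the output has error at most $2\epsilon$.

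Each round costs $\tilde O(n)$ queries, and the number of rounds is
$$\tilde O\Big(1+\min\Big\{\frac{\sqrt s}\sigma,\frac1{\sigma^2}\Big\}+\frac{K\sigma^2}n\Big).$$
Choose $\sigma=1$ if $K\le n$, $\sigma=(n/K)^{1/4}$ if $n<K\le ns^2$, and $\sigma=(n\sqrt s/K)^{1/3}$ otherwise. This gives the stated bound. □

*Proof of Corollary 1.* Apply Theorem 2 with $K=nS^2\max\{1,S/s\}$, and Theorem 1 with $\min\{s,n,S\}=\min\{s,S\}$. □
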